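# On the Quantum Limits of Finding Hubs in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A hub is a point that belongs to unusually many k-nearest neighbor (kNN) lists. The sampling algorithm SamHub finds a hub of frequency $f$ among $n$ points, up to relative error $\epsilon$, with $\tilde O(n^2/(\epsilon^2f))$ distance computations. We determine, up to logarithmic factors, how far this count can be reduced when distances can be queried in superposition. If the $h$-th largest frequency is $f$, approximating the top-$h$ hubs takes
$$\tilde\Theta\left(\frac n\epsilon\sqrt{\frac{k\min\{h,\,n/f\}}{f}}\right)$$
quantum distance queries. The algorithm works for any distance measure. The lower bound is unconditional and holds for $100(k+\log n)\le f\le n/100$, $hf\le kn/100$ and $1/f\le\epsilon\le1/2$. We also give tight bounds for estimating all frequencies and for estimating their skewness. When the frequencies have standard deviation at least $k/2$, skewness can be estimated to constant accuracy with $\tilde O(n^{5/6})$ queries, and this is optimal for $k\le n^{2/3}/10^5$.

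## Introduction

In high dimensions, the kNN relation is often very unbalanced, and a few *hubs* appear in a large share of the lists (Radovanović, Nanopoulos, and Ivanović 2010). Before correcting for hubs, one has to decide whether they exist and locate them. Building every list for this purpose takes quadratically many distance computations.

Dong et al. (2025) proposed SamHub, which builds only a random sample of the lists. It accesses the data only through distances, and it has three outputs: the top-$h$ hubs, an estimated frequency histogram, and a skewness score. For $k=1$, they prove that $O(n^2\log n/(\epsilon^2f))$ distance computations locate a point whose frequency is within a factor $1-\epsilon$ of the maximum $f$.

We ask how few distance queries can produce these outputs if quantum queries are allowed. The natural approach is to compute each list by quantum search and then look for a frequent item among the lists. We show that this approach loses a polynomial factor, because its second step contains the element distinctness problem.

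Our algorithm, *QHub*, never computes a list. It searches over candidates $z$, and estimates the frequency of $z$ by testing whether $z\in kNN(x)$ for a random point $x$. A single test can be as expensive as a whole list, but only if the rank of $z$ among the neighbors of $x$ is close to $k$. Each rank occurs once for each $x$, so expensive tests are rare on every data set. Their root-mean-square cost is $\tilde O(\sqrt k)$, compared with $\tilde O(\sqrt{nk})$ in the worst case, and this average can be carried through nested quantum searches.

Table 1 lists the resulting bounds and the ranges in which we prove them optimal. For $k=h=1$, the optimal count is the square root of SamHub's bound, up to logarithmic factors. The price of asking for more hubs is $\sqrt h$ until $h=n/f$, and then it stops growing. Skewness can be estimated with fewer queries than there are points.

| Output | Distance queries | Range of the lower bound |
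|---|---|---|
| Top-$h$ hubs with relative error $\epsilon$, where $f$ is the $h$-th largest frequency | $\tilde\Theta\big(\frac n\epsilon\sqrt{k\min\{h,n/f\}/f}\big)$ | $100(k+\log n)\le f\le\frac n{100}$, $hf\le\frac{kn}{100}$, $\frac1f\le\epsilon\le\frac12$ |
| All frequencies within $\pm\Delta$ | $\tilde\Theta(n^{3/2}\sqrt k/\Delta)$ | $1\le k,\Delta\le n/10^5$ |
| Skewness to constant accuracy, given standard deviation at least $k/2$ | $\tilde\Theta(n^{5/6})$ | $k\le n^{2/3}/10^5$ |

Table 1: Quantum query complexity of the three outputs of SamHub. Every data set satisfies $hf\le kn$.

## Related Works

The *frequency*, or k-occurrence, of a point $z$ is $f(z)=|\{x:z\in kNN(x)\}|$. Its mean over the data set is $k$. Writing $\sigma$ for its standard deviation, the usual measure of hubness is the skewness
$$S^k=\frac1{n\sigma^3}\sum_z(f(z)-k)^3.\tag{1}$$
Dong et al. (2025) prove upper bounds for finding hubs and evaluate their histogram and skewness estimates experimentally. They give no lower bounds.

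One kNN list can be computed with $O(\sqrt{nk})$ quantum queries (Dürr et al. 2006). This gives the entire kNN graph with $\tilde O(n^{3/2}\sqrt k)$ queries, and reduces the cost of list sampling to $\tilde O(n^{3/2}\sqrt k/(\epsilon^2f))$. For $h=1$, QHub saves a further factor $\sqrt{n/f}/\epsilon$. Applying multivariate mean estimation (van Apeldoorn 2021; Cornelissen, Hamoudi, and Jerbi 2022) to the lists gives all frequencies within $\pm\Delta$ with $\tilde O(n^{3/2}k/\Delta)$ queries. Thus our histogram upper bound follows from known results when $k$ is constant, and improves them by $\sqrt k$ in general.

Gilani et al. (2026) show that finding a vertex of maximum degree takes $\Theta(n^{3/2})$ quantum queries to an adjacency matrix. In our setting the graph is implicit, and a single edge can take $\Omega(\sqrt{nk})$ queries to decide.

Abandoning a neighbor computation once its outcome is clear is a classical idea, used by Bay and Schwabacher (2003) for outlier detection. Ambainis (2012) showed how to exploit uneven stopping times in amplitude amplification, and Chakraborty, Gilyén, and Jeffery (2019) extended this to amplitude estimation. Our Lemma 2 is an additive-error version of their technique, built on the tripling schedule of Ambainis, Kokainis, and Vihrovs (2023). We prove it because we need a form whose bound has no term for the maximum running time. Wang et al. (2021) use related tools for best-arm identification.

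## Finding Top-h Hubs with QHub

Let $\mathcal X$ be a set of $n$ points. A query returns the distance between two points specified by their indices, and can be made in superposition. The list $kNN(x)$ excludes $x$, and ties are broken by index. Let $f_1\ge f_2\ge\dots\ge f_n$ be the sorted frequencies. A set $\mathcal H$ of $h$ points is an *$\epsilon$-accurate top-$h$ set* if
$$f(z)\ge(1-\epsilon)f(z')\qquad\text{for all }z\in\mathcal H,\ z'\notin\mathcal H.$$

Throughout, $n$ is sufficiently large, logarithms are binary, and $\tilde O$ hides powers of $\log n$. *With high probability* (w.h.p.) means with probability at least $1-n^{-c}$, for a constant $c$ as large as we choose. All accuracy parameters are at least $n^{-O(1)}$. This loses nothing, since $\epsilon=1/n$ and $\Delta=1/3$ already give exact answers.

We use two facts from Brassard et al. (2002). Let $B$ be a unitary, and let $a$ be the norm of the part of $B|0\rangle$ in which a flag qubit is set.

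- **Amplification.** One Grover iteration uses $B$ and $B^{-1}$ once each. Applied to $B|0\rangle$, it multiplies the flagged part by $3-4a^2$.
- **Estimation.** For $0<\alpha\le1$, we can estimate $a$ within $\pm\alpha$ w.h.p. with $O(\alpha^{-1}\log n)$ uses of $B$ and $B^{-1}$.

**The membership test.** For $z\ne x$, let $r=r(x,z)$ be the number of points other than $x$ that precede $z$ in order of distance from $x$. Put $\kappa=\sqrt{k-1/2}$. Then $z\in kNN(x)$ exactly when $\sqrt r<\kappa$.

Let $\gamma_j=2^{-j}\sqrt n$, and let $J$ be the first index with $\gamma_J<1/(8\sqrt k)$. The test runs in rounds $j=0,\dots,J$. Round $j$ obtains an estimate $v$ of $\sqrt r$ within $\pm\gamma_j$. This takes $\tilde O(2^j)$ queries, because a uniformly random point precedes $z$ with probability $r/n$. The test accepts if $v<\kappa-\gamma_j$, rejects if $v>\kappa+\gamma_j$, and otherwise continues. It rejects if all rounds are inconclusive.

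Let $\mathcal A_z$ be the procedure that picks $x\in\mathcal X$ uniformly, rejects if $x=z$, and otherwise runs the test. Its acceptance probability $p_z$ is essentially $f(z)/n$.

**The search.** QHub applies a routine $\mathrm{Collect}(u,\theta,h)$, constructed in Lemma 3, to the procedures $\mathcal A_z$. It returns at most $h$ points, all with $\sqrt{p_z}\ge u-\theta$. If it returns fewer than $h$ points, these include every point with $\sqrt{p_z}\ge u$.

> **Algorithm 1: QHub**
>
> **Require:** A distance oracle for $\mathcal X$, and $k,h,\epsilon$
>
> To *try* $u$, run $\mathrm{Collect}(u,\epsilon u/8,h)$ and store the result. Call $u$ *low* if $h$ points are returned, and *high* otherwise.
>
> 1. Try $u=2,1,1/2,\dots$ until $u$ is low. Set $u^-=u$ and $u^+=2u$.
> 2. While $u^-<(1-\epsilon/8)u^+$, try their midpoint. It replaces $u^-$ if it is low, and $u^+$ otherwise.
> 3. Return the points stored for $u^+$, completed to $h$ points with points stored for $u^-$.
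>
> **Ensure:** An $\epsilon$-accurate top-$h$ set

## Theoretical Analysis of QHub

A *procedure* is a quantum algorithm with intermediate measurements that stops after a random number $t\ge1$ of queries. We require $t\le t_{\max}$ for a known polynomial $t_{\max}$ in $n$. On a given data set, define
$$\mathrm{cost}(\mathcal A)=\sqrt{\mathbf E[t^2]}.$$
The degree of $t_{\max}$ never depends on $c$ below. For large $c$, failures of probability $n^{-c}$ therefore contribute negligibly to costs, and we leave them out of cost calculations.

Let $\mathcal A_{z,j}$ run $\mathcal A_z$ up to round $j$ and accept only if the test accepts in that round. Let $p_{z,j}$ be its acceptance probability, and put
$$W=\sum_z\mathrm{cost}(\mathcal A_z)^2,\qquad W_j=\sum_z\mathrm{cost}(\mathcal A_{z,j})^2,\qquad P_j=\sum_zp_{z,j}.$$
The following lemma contains everything we use about kNN lists.

**Lemma 1.** *On every data set, $p_z=\sum_jp_{z,j}=f(z)/n\pm n^{-c}$. Moreover, $W=\tilde O(nk)$, and $W_j(P_j+1)=\tilde O(nk)$ for every $j$.*

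*Proof.* W.h.p. all estimates in a test are accurate. Then every decision is correct, and round $j$ is inconclusive only if $|\sqrt r-\kappa|\le2\gamma_j$. Since $r$ is an integer, $|\sqrt r-\kappa|\ge1/(4\sqrt k)>2\gamma_J$. Hence the test reaches a decision, which proves the first claim.

Fix $x$. As $z$ varies, $r(x,z)$ takes each value in $\{0,\dots,n-2\}$ once. The test reaches round $j\ge1$ only if $|\sqrt r-\kappa|\le4\gamma_j$, which implies $|r-\kappa^2|\le4\gamma_j(2\kappa+4\gamma_j)$. Also $\gamma_j\sqrt k\ge1/16$ for all $j\le J$. So the number of points $z$ that can reach round $j$ is
$$n_j=O(\gamma_j\sqrt k+\gamma_j^2).$$
This bound also holds for $j=0$, where $\gamma_0^2=n$.

A run that ends in round $i$ has $t^2=\tilde O(4^i)=\tilde O(n/\gamma_i^2)$. Summing over $z$ and averaging over $x$ gives
$$W_j=\tilde O\Big(\sum_{i\le j}\frac{n\,n_i}{\gamma_i^2}\Big)=\tilde O\Big(n+\frac{n\sqrt k}{\gamma_j}\Big).$$
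In particular, $W=W_J=\tilde O(nk)$. For each $x$, at most $\min\{k,n_j\}$ points can be accepted in round $j$, so $P_j\le\min\{k,n_j\}+o(1)$. If $\gamma_j\ge\sqrt k$, then $W_j=\tilde O(n)$ and $P_j+1=O(k)$. Otherwise $W_j=\tilde O(n\sqrt k/\gamma_j)$ and $P_j+1=O(\gamma_j\sqrt k)$. In both cases the product is $\tilde O(nk)$. □

**Lemma 2.** *Let a procedure $\mathcal A$ accept with probability $p$, and let $0<\alpha\le1$. There is a procedure that w.h.p. estimates $\sqrt p$ within $\pm\alpha$ and makes $\tilde O(\mathrm{cost}(\mathcal A)/\alpha)$ queries. It does not need to know $\mathrm{cost}(\mathcal A)$.*

*Proof.* Let $L$ be the least integer with $3^L\ge4/\alpha$, and let $\beta=\alpha/(200L)$. Then $3^L\beta\le1/(16L)$. Fix a budget $T$.

Divide $\mathcal A$ into stages, where stage $j$ ends when $\mathcal A$ stops or is about to exceed $3^jT$ queries. Let $\pi_j$ be the probability of accepting during stage $j$, and let $\rho_j=\mathbf{Pr}[t>3^jT]$. By deferring measurements, we implement stage $j$ as a unitary $U_j$ with $O(3^jT)$ queries. It records these two events in fresh flags $\mathrm{acc}_j$ and $\mathrm{run}_j$. For $j\ge1$, it acts as the identity unless $\mathrm{run}_{j-1}$ is set.

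Let $B_0=U_0$. To obtain $B_j$, apply $B_{j-1}$, then one Grover iteration for $B_{j-1}$ and the flag $\mathrm{run}_{j-1}$, and then $U_j$. By induction, $B_j$ makes $O((j+1)3^jT)$ queries.

Let $a_j$ and $b_j$ be the norms of the parts of $B_j|0\rangle$ flagged by $\mathrm{run}_j$ and $\mathrm{acc}_j$. Each Grover iteration only rescales the part that is still running. Therefore
$$a_j=3^j|\mu_j|\sqrt{\rho_j},\qquad b_j=3^j|\mu_j|\sqrt{\pi_j},\qquad\text{where }\mu_j=\prod_{i<j}\Big(1-\tfrac43a_i^2\Big).\tag{2}$$

For all $j\le L$, compute nonnegative estimates $\hat a_j,\hat b_j$ within $\pm3^j\beta$. This takes $\tilde O(T/\alpha)$ queries in total. Say that $T$ *passes* if every $\hat a_j\le1/(8L)$. We try $T=1,2,4,\dots$ until one passes, and give up after trying some $T\ge16Lt_{\max}$. W.h.p. all estimates are accurate, which we now assume.

Since $|\mu_j|\le1$, Markov's inequality for $t^2$ gives $a_j\le3^j\sqrt{\rho_j}\le\mathrm{cost}(\mathcal A)/T$. Hence every $T\ge16L\,\mathrm{cost}(\mathcal A)$ passes. This proves the query bound.

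Suppose $T$ passes, so that all $a_j\le1/(4L)$. Define $\hat\mu_j$ as in (2) with $\hat a_i$ in place of $a_i$. Then $\mu_j,\hat\mu_j\in[1/2,1]$, and
$$|\hat\mu_j-\mu_j|\le\sum_{i<j}\tfrac43(a_i+\hat a_i)3^i\beta\le3^j\beta.$$
Using $b_j\le1$, it follows that $\hat b_j/(3^j\hat\mu_j)$ is within $6\beta$ of $\sqrt{\pi_j}$. We output the Euclidean norm of these $L+1$ numbers.

We have $0\le p-\sum_{j\le L}\pi_j\le\rho_L$, and (2) gives $\sqrt{\rho_L}\le2\cdot3^{-L}\le\alpha/2$. The error is thus at most $6\beta\sqrt{L+1}+\alpha/2\le\alpha$. □

The estimator is itself a procedure of cost $\tilde O(\mathrm{cost}(\mathcal A)/\alpha)$, so Lemma 2 can be nested.

**Lemma 3.** *Consider any procedures indexed by $z\in\mathcal X$, with acceptance probabilities $p_z$ and with squared costs summing to $W$. For $0<\theta\le1$, we can perform $\mathrm{Collect}(u,\theta,h)$ w.h.p. with $\tilde O(\sqrt{(h'+1)W}/\theta)$ queries, where $h'\le h$ is the number of points returned.*

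*Proof.* Place the points at the leaves of a binary tree of depth $D=\lceil\log n\rceil$, and let $\eta=\theta/(D+1)$. Consider a node at depth $i$ with leaf set $Z$, and let $W_Z$ be the sum of the squared costs over $Z$.

Let $\mathcal B$ pick $z\in Z$ uniformly, estimate $\sqrt{p_z}$ within $\eta/2$ by Lemma 2, and accept if the estimate is at least $u-(i+1/2)\eta$. Then $\mathrm{cost}(\mathcal B)^2=\tilde O(W_Z/(|Z|\eta^2))$. Apply Lemma 2 to $\mathcal B$ with $\alpha=1/(4\sqrt{|Z|})$, and call the node *positive* if the result is at least $1/(3\sqrt{|Z|})$. This takes $\tilde O(\sqrt{W_Z}/\theta)$ queries, and w.h.p. the following hold.

- If some $z\in Z$ has $\sqrt{p_z}\ge u-i\eta$, the node is positive, since $\mathcal B$ accepts with probability at least $1/(2|Z|)$.
- If every $z\in Z$ has $\sqrt{p_z}<u-(i+1)\eta$, the node is not positive, since $\mathcal B$ accepts with probability at most $n^{-c}$.

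Search the tree depth first, entering only positive nodes. Return the positive leaves found, and stop after $h$ of them. Each returned point has $\sqrt{p_z}\ge u-\theta$. Each point with $\sqrt{p_z}\ge u$ is returned unless the search stops early.

By the two properties, every positive internal node has a positive child. So every node entered lies on the path to a returned leaf, and at most $2h'+1$ nodes are tested at each depth. Their leaf sets are disjoint. By Cauchy–Schwarz, the sum of $\sqrt{W_Z}$ over them is at most $\sqrt{(2h'+1)W}$. Summing over depths proves the bound. □

**Theorem 1.** *Let $0<\epsilon\le1/2$ and $f_h\ge1$. For any distance measure, QHub w.h.p. returns an $\epsilon$-accurate top-$h$ set with $\tilde O\big(\frac n\epsilon\sqrt{kh/f_h}\big)$ queries. It does not need to know $f_h$.*

*Proof.* The value $u=2$ is high. Every $u$ that is at most the $h$-th largest $\sqrt{p_z}$ is low. Thus QHub tries $O(\log n)$ values, all of them $\Omega(\sqrt{f_h/n})$. By Lemmas 1 and 3, trying $u$ takes $\tilde O(\sqrt{hnk}/(\epsilon u))$ queries, which gives the bound.

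Since $u^+$ is high, every omitted point has $p_z<(u^+)^2$. Every returned point has
$$p_z\ge(1-\epsilon/8)^2(u^-)^2\ge(1-\epsilon/8)^4(u^+)^2\ge(1-\epsilon/2)(u^+)^2.$$
The remaining slack of $\epsilon/2$ absorbs the difference between $p_z$ and $f(z)/n$. □

**Remark.** Suppose $f_1>f_2$, and take $h=1$ and $\epsilon=(f_1-f_2)/(2f_1)$. QHub then returns the exact top hub with $\tilde O(n\sqrt k/(\sqrt{f_1}-\sqrt{f_2}))$ queries. For $k=1$ and up to logarithmic factors, this is the square root of the count implied by Theorem 1 of Dong et al. (2025).

**Estimating the histogram.** Estimating all the $p_z$ directly would lose a factor $\sqrt k$. We avoid this by treating each round separately. By Lemma 1, the rounds that accept many points are cheap.

**Theorem 2.** *For any distance measure and $0<\Delta\le n$, we can w.h.p. estimate all frequencies within $\pm\Delta$ with $\tilde O(n^{3/2}\sqrt k/\Delta)$ queries.*

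*Proof.* Let $\delta=\Delta/(2n(J+1))$. By Lemma 1, it suffices to estimate every $p_{z,j}$ within $\pm\delta$. Fix $j$, and run $\mathrm{Collect}(\sqrt\delta,\sqrt\delta/2,n)$ on the procedures $\mathcal A_{z,j}$. An omitted point has $p_{z,j}<\delta$, and we give it the estimate 0. A returned point has $p_{z,j}\ge\delta/4$, so at most $4P_j/\delta$ points are returned. This step takes $\tilde O(\sqrt{W_j(P_j+1)}/\delta)$ queries.

For a returned point, write $p=p_{z,j}$. Estimating $\sqrt p$ within $\sqrt\delta/4$ gives a value $v\in[\sqrt p/2,3\sqrt p/2]$. Estimate $\sqrt p$ again within $\alpha=\delta/(10v)$ and square the result. The error is at most
$$2\alpha\sqrt p+\alpha^2\le\frac{2\delta}5+\frac{\delta^2}{25p}<\delta.$$
The two estimates take $\tilde O(\mathrm{cost}(\mathcal A_{z,j})\sqrt{p_{z,j}}/\delta)$ queries. By Cauchy–Schwarz, the sum over $z$ is $\tilde O(\sqrt{W_jP_j}/\delta)$. By Lemma 1, each $j$ therefore needs $\tilde O(\sqrt{nk}/\delta)$ queries, and there are $O(\log n)$ values of $j$. □

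**Corollary 1.** *Under the assumptions of Theorem 1, $\tilde O\big(\frac n\epsilon\sqrt{k\min\{h,n/f_h\}/f_h}\big)$ queries suffice.*

*Proof.* Run Theorem 2 with $\Delta=n,n/2,\dots$ until the $h$-th largest estimate $\hat f$ satisfies $4\Delta\le\epsilon\hat f$. Return the $h$ points with the largest estimates. Their frequencies are at least $(1-\epsilon/4)\hat f$, and all others are at most $(1+\epsilon/4)\hat f$, so the set is $\epsilon$-accurate. The loop stops once $\Delta\le\epsilon f_h/5$, and hence takes $\tilde O(n^{3/2}\sqrt k/(\epsilon f_h))$ queries. Interleave this algorithm with QHub and use the first answer. □

**Estimating the skewness.** Let $F_q=\sum_zf(z)^q$. We estimate $F_2$ and $F_3$ by comparing the frequency of a random point with a random threshold.

**Theorem 3.** *Fix a constant $\epsilon>0$. For any distance measure, any $k$, and any data set with $\sigma\ge k/2$, we can w.h.p. estimate $S^k$ within $\pm\epsilon(1+|S^k|)$ with $\tilde O(n^{5/6})$ queries.*

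*Proof.* Let $q\in\{2,3\}$, and let $\eta>0$ be a small constant. Suppose we have a number $M$ for which $R=F_q/M^q\le1/2$. Consider the following procedure.

1. Pick $z\in\mathcal X$ and $i\in\{1,\dots,n^2\}$ uniformly, and set $\tau=M(i/n^2)^{1/q}$.
2. If $\tau>n$, reject. Otherwise apply Lemma 2 to $\mathcal A_z$ to estimate $\sqrt{f(z)}$ within $\eta\sqrt\tau$.
3. Accept if the estimate is at least $\sqrt\tau$.

We have $\mathbf E[1/\tau]\le M^{-1}\int_0^1y^{-1/q}\,dy\le2/M$. Since $z$ and $\tau$ are independent, the squared cost is
$$\tilde O\big(1+(W/n)\cdot n\,\mathbf E[1/\tau]\big)=\tilde O(1+nk/M).$$

W.h.p. the procedure accepts if $f(z)\ge(1+\eta)^2\tau$ and rejects if $f(z)<(1-\eta)^2\tau$. Also $\mathbf{Pr}[\tau\le y]=(y/M)^q\pm n^{-2}$ for $0\le y\le M$, and $f(z)\le2^{-1/q}M$. So its acceptance probability is $(R\pm O(\eta))/n$. Lemma 2 with $\alpha=\eta/\sqrt n$ gives $R$ within $\pm O(\eta)$ using $\tilde O(\sqrt n+n\sqrt{k/M})$ queries. By the power mean inequality, $M\ge F_q^{1/q}\ge kn^{1/q}$, so this count is $\tilde O(n^{5/6})$.

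Start with $M=2n^2$, and halve $M$ until the estimate of $R$ is at least $1/32$. Before each halving we have $R\le1/16$, so the condition $R\le1/2$ is preserved. The loop ends after $O(\log n)$ steps with $R\ge1/64$. We thus obtain $m_q=F_q/n$ with relative error $O(\eta)$.

Finally, $\sigma^2=m_2-k^2$ and $S^k\sigma^3=m_3-3km_2+2k^3$. From $k\le2\sigma$ we get $m_2\le5\sigma^2$ and $m_3=S^k\sigma^3+3k\sigma^2+k^3\le(|S^k|+14)\sigma^3$. Substituting the estimates therefore gives $S^k$ within $O(\eta)(1+|S^k|)$. □

## Lower Bounds

Let $Q(G)$ be the bounded-error quantum query complexity of a partial Boolean function $G$. For $1\le\ell\le w\le N/2$, let $\mathrm{Gap}_{N,w,\ell}$ be 1 on $N$-bit strings of weight $w$, and 0 on those of weight $w-\ell$. We use three known results.

- $Q(\mathrm{Gap}_{N,w,\ell})=\Omega(\sqrt{Nw}/\ell)$ (Nayak and Wu 1999).
- The parity of $g$ bits needs $\Omega(g)$ queries (Beals et al. 2001).
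- For partial Boolean functions, $Q(G\circ G')=\Omega(Q(G)Q(G'))$, where the copies of $G'$ have disjoint inputs (Høyer, Lee, and Špalek 2007; Lee et al. 2011; Kimmel 2013).

**The hard data sets.** Let $k\le n/10^4$ and $m=\lfloor n/8\rfloor$. Divide the points into *targets* and *voters*. The number of targets is the least multiple of $k+1$ that is at least $n/2$, and they form groups of size $k+1$. Each voter selects either $k$ or $k-1$ targets. A voter that may select $k-1$ also has a fixed *fallback* target, which it never selects. For distinct points, define a symmetric score
$$e(x,y)=\begin{cases}3&\text{for two targets in the same group,}\\2&\text{for a voter and a target it selects,}\\1&\text{for a voter and its fallback,}\\0&\text{otherwise.}\end{cases}$$

These scores can be realized under all four measures studied by Dong et al. (2025). Give each pair $\{x,y\}$ exactly $e(x,y)$ coordinates in which these two points are 1 and all others are 0. Then add private coordinates so that every point has $3n$ ones. The dot product of $x$ and $y$ is $e(x,y)$, and their L1 and squared L2 distances are $6n-2e(x,y)$. For dynamic time warping (DTW), add $10ni$ to coordinate $i$ of every point. Matching two different positions then costs more than $6n$, so DTW equals the L1 distance.

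In each case, the list of a target consists of the rest of its group. The list of a voter consists of its selections, together with its fallback if it selected only $k-1$ targets. So voters have frequency 0, and a target has frequency $k$ plus the number of voters that list it.

We designate $m$ targets as *blockers*, and at most $n/100$ others as *candidates* or *dummies*. The remaining targets, more than $n/3$ of them, are *fillers*. Voters are of two kinds.

- At most $m$ voters are *hidden*. Each has a candidate as its fallback and holds an $m$-bit input of weight $k$ or $k-1$. The input specifies which blockers it selects, through a uniformly random permutation drawn independently for each voter. The voter lists its fallback exactly when $\neg\mathrm{Gap}_{m,k,1}$ is 1 on its input.
- The other voters, at least $n/4$ of them, are *public* and make $k$ fixed selections. Order their selection slots by cycling through these voters $k$ times. Give each dummy a run of consecutive slots of a prescribed length, at most $n/4$. Give the remaining slots to distinct fillers in runs of length $2k$, with a shorter last run if needed. No voter selects a target twice, and fillers have frequency at most $3k$.

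Once the permutations are drawn, each distance depends on at most one input bit. A distance query can therefore be simulated with two input queries. For any fixed input, the number of votes for a blocker is a sum of independent Bernoulli variables with total mean at most $k$.

**Theorem 4.** *The following hold under each of L1, L2, dot product and DTW, for quantum algorithms that succeed with probability at least $2/3$.*

*(a) Let $f$ be an integer with $100(k+\log n)\le f\le n/100$, let $hf\le kn/100$, and let $1/f\le\epsilon\le1/2$. Finding an $\epsilon$-accurate top-$h$ set on all data sets with $f_h=f$ needs*
$$\Omega\Big(\frac n\epsilon\sqrt{\frac{k\min\{h,n/f\}}f}\Big)$$
*distance queries.*

*(b) Let $1\le k,\Delta\le n/10^5$. Estimating all frequencies within $\pm\Delta$ needs $\Omega(n^{3/2}\sqrt k/\Delta)$ distance queries.*

*Proof.* (a) Put
$$g=\min\{h,\lfloor m/(4f)\rfloor\},\qquad N=\lfloor m/(2g)\rfloor,\qquad\ell=\lfloor\epsilon f\rfloor+1.$$
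Then $g=\Theta(\min\{h,n/f\})$, $N\ge2f$, and $\ell\le\min\{2\epsilon f,f-k\}$. Let $\mathrm{Par}_g$ map $(c_1,1-c_1,\dots,c_g,1-c_g)$ to the parity of $c_1,\dots,c_g$. Define
$$G=\mathrm{Par}_g\circ\mathrm{Gap}_{N,f-k,\ell}\circ\neg\mathrm{Gap}_{m,k,1}.$$
The three results above give
$$Q(G)=\Omega\Big(g\cdot\frac{\sqrt{Nf}}{\epsilon f}\cdot\sqrt{nk}\Big)=\Omega\Big(\frac n\epsilon\sqrt{\frac{kg}f}\Big).$$

Given an input of $G$, build the data set with $2g$ candidates, each the fallback of $N$ hidden voters. Add $h-g$ dummies with $f-k$ public votes each. There are enough targets and slots, since $h\le n/10^4$ and $hf\le kn/100$.

Every dummy has frequency $f$. In each pair of candidates, one has frequency $f$ and the other has frequency $f-\ell<(1-\epsilon)f$, and $c_i$ records which is which. Since $f/4\ge6k$, a Chernoff bound shows that a blocker receives at least $f/4$ votes with probability at most $2^{-f/4}\le n^{-25}$. So with probability at least $1-1/n$, all remaining points have frequency below $f/3$.

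In that event, exactly $h$ points have frequency $f$, and all others have frequency below $(1-\epsilon)f$. These $h$ points form the only $\epsilon$-accurate answer, and they determine $c_1,\dots,c_g$. An algorithm with $T$ distance queries thus computes $G$ with $2T$ queries and success probability at least $2/3-1/n$. Hence $T=\Omega(Q(G))$.

(b) Use the same data sets with $f=\lceil100(k+\log n+\Delta)\rceil$, $h=\lfloor n/(100f)\rfloor$ and $\epsilon=2\Delta/f$. These values satisfy the conditions of (a). The top $h$ frequencies exceed all others by more than $2\Delta$, so the estimates identify them. The bound in (a) becomes $\Omega(n^{3/2}\sqrt k/\Delta)$. □

**Remark.** If $k$ and $f$ are both linear in $n$ and $\epsilon$ is constant, part (a) gives $\Omega(n)$. Sampling $O(\log n)$ lists already solves this case, so quantum queries give no polynomial improvement there.

**Theorem 5.** *Let $k\le n^{2/3}/10^5$. Under each of the four measures, estimating $S^k$ within $\pm(1+|S^k|)/2$ with probability $2/3$ needs $\Omega(n^{5/6})$ quantum distance queries, even on data sets with $\sigma\ge k/2$.*

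*Proof.* Let $w=\lceil1000kn^{1/3}\rceil\le m/2$ and $G=\mathrm{Gap}_{m,w,w}\circ\neg\mathrm{Gap}_{m,k,1}$. Then
$$Q(G)=\Omega(\sqrt{n/w}\cdot\sqrt{nk})=\Omega(n^{5/6}).$$
Build the data set with $m$ hidden voters, one candidate $z^*$ and no dummies. The candidate receives $w$ votes if $G=1$, and none if $G=0$. At least $n/4$ points have frequency 0, so $\sigma\ge k/2$.

The number $X$ of votes for a blocker satisfies $\mathbf E[X^3]\le k^3+3k^2+k\le5k^3$. Voters and fillers have $|f(z)-k|\le2k$. By Markov's inequality, with probability at least $0.99$,
$$\sum_{z\ne z^*}|f(z)-k|^3\le1000nk^3.$$
In this event, the power mean inequality gives $\sigma^2\le100k^2+w^2/n\le(11k)^2$. If $G=0$, then (1) gives $|S^k|\le8000$. If $G=1$, it gives $S^k\ge(10^9-1000)/11^3>7\cdot10^5$. The estimate separates the two cases, and so computes $G$ with bounded error. □

**Algorithms that compute lists.** We finally show that QHub's use of individual distances is necessary. Suppose an algorithm sees the data only through the map $x\mapsto kNN(x)$, which it may call in superposition.

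**Theorem 6.** *Let $k=1$, and let $f$ be an integer with $2\le f\le n/100$. Finding a $1/4$-accurate top hub with probability $2/3$ on all data sets with $f_1\ge f$ needs $\Omega((n/f)^{2/3})$ such calls.*

*Proof.* Let $N=\lfloor m/f\rfloor$. Deciding whether a string in $\{1,\dots,N\}^N$ repeats a symbol needs $\Omega(N^{2/3})$ quantum queries (Aaronson and Shi 2004; Ambainis 2005). In place of the hidden voters, take $f$ voters for each position, all selecting the blocker named by its symbol. Use no candidates or dummies. A list can be simulated with two queries to the string, and $f_1\ge f$.

A repeated symbol has frequency at least $2f+1$. Every other point has frequency at most $f+1<\frac34(2f+1)$. So the algorithm returns a repeated symbol if there is one. Grover search checks the answer with $O(\sqrt N)$ further queries, and the bound follows. □

Computing a list takes $\Theta(\sqrt n)$ distance queries in the worst case. For $k=h=1$ and $\epsilon=1/4$, an algorithm that pays this price for each list is therefore worse than QHub by a factor $\tilde\Omega((n/f)^{1/6})$.

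## Conclusion

In the ranges of Table 1, we have determined up to logarithmic factors how many quantum distance queries are needed for each output of SamHub. The optimal algorithms test individual memberships, and they are efficient because few pairs of points lie near the boundary of a kNN list.

Our bounds count distance queries, and we make no claim about running time on quantum hardware. The hard data sets have polynomial dimension, so algorithms that read coordinates in low dimensions are not covered. The logarithmic factors, and the complexity of skewness when $\sigma$ is much smaller than $k$, remain open.
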